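# The Price of Robustness in State Certification with Adaptive Pauli Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many copies are needed to certify an arbitrary known $N$-qubit pure state when every qubit must be measured in the $X$, $Y$ or $Z$ basis. The choice of basis may depend on the target and on earlier outcomes. A test has robustness $C$ if it accepts infidelity at most $\varepsilon/C$ and rejects infidelity at least $\varepsilon$. For fixed $\varepsilon\le1/2$ and every $C=C(N)$ tending to infinity, we prove that the worst-case copy complexity is
$$2^{o(N)}\cdot\max\left\{\frac{(3/2)^N}{C},\ (3/2)^{N/2}\right\}.$$
In particular, if only the exact target must be accepted, then $d^{0.2924\ldots+o(1)}$ copies are necessary and sufficient, where $d=2^N$.

## 1 Introduction

To certify a quantum state is to decide, from measurements on copies of it, whether it is close to a known target. A useful test must use measurements that the hardware supports, and it should tolerate some error in the preparation. Many devices, including those that store qubits in stabilizer codes, can measure $X$, $Y$ and $Z$ much more easily than any other observable.

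For a typical target, constantly many Pauli measurements give a robust test [CLS26]. The worst case is much less understood. Direct fidelity estimation uses $O(d/\varepsilon^2)$ copies [FL11, dSLP11]. Acharya, Dharmavarapu, Liu and Yu recently lowered this to $o(d^{0.9675})/\varepsilon^2$ and deduced a robust certification protocol of the same cost [ADLY26]. Their work leaves the following question.

> *What is the true worst-case cost of certification with Pauli measurements, and how much of it is due to robustness?*

We answer this at the level of exponents, for every unbounded robustness parameter, when the basis of a qubit may depend on earlier outcomes. Slowly growing $C$ costs about $(3/2)^N\approx d^{0.585}$ copies. The cost then falls in inverse proportion to $C$ until it reaches $(3/2)^{N/2}$, and it falls no further.

### 1.1 Problem Setup

We are given a description of a pure $N$-qubit state $|\psi\rangle$ and $n$ copies of an unknown, possibly mixed, state $\sigma$. Write $F(\sigma)=\langle\psi|\sigma|\psi\rangle$. For $1<C\le\infty$, an *$(\varepsilon,C)$-certification protocol* must, with probability at least $2/3$,

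- accept if $F(\sigma)\ge1-\varepsilon/C$;
- reject if $F(\sigma)\le1-\varepsilon$.

A protocol uses *adaptive Pauli measurements* if it processes the copies one after another and measures each qubit in the $X$, $Y$ or $Z$ basis. The next qubit and its basis may depend on $\psi$, on random coins, and on all earlier outcomes, including those from the same copy. We count only copies and place no limit on classical computation.

### 1.2 Results

**Theorem 1 (Upper bound).** *Let $2^{-N^{1/5}}\le\varepsilon\le1/2$ and $160\le C\le\infty$. Every pure $N$-qubit target has an $(\varepsilon,C)$-certification protocol that uses adaptive Pauli measurements on*
$$n\le 2^{O(N/C+N^{4/5})}\cdot\max\left\{\frac{(3/2)^N}{C},\ (3/2)^{N/2}\right\}$$
*copies. The implied constant is absolute.*

**Theorem 2 (Lower bound).** *For every $N$ there is a pure target such that, for all $0<\varepsilon\le1/2$ and $1<C\le\infty$, every $(\varepsilon,C)$-certification protocol with adaptive Pauli measurements needs*
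$$n\ge\frac1{36}\left[\frac{\varepsilon}{C}\,(3/2)^N+(3/2)^{N/2}\right].$$

**Corollary 1 (The optimal trade-off).** *Fix $0<\varepsilon\le1/2$ and let $C=C(N)\to\infty$. The worst-case copy complexity with adaptive Pauli measurements is $d^{o(1)}\max\{(3/2)^N/C,(3/2)^{N/2}\}$. For $C=d^\theta$ with $\theta>0$, the exponent of $d$ is*
$$\max\left\{\log_2\tfrac32-\theta,\ \tfrac12\log_2\tfrac32\right\}.$$

For a large constant $C$, the two theorems locate the exponent within $O(1/C)$ of $\log_2\frac32$. They do not determine it exactly for bounded $C$, and our protocol does not estimate the fidelity.

The main new tool is the following statement about an arbitrary pair of states. It plays the role that the shadow norm bound plays in [ADLY26].

**Theorem 3 (Pauli transport).** *Let $\zeta,\zeta'$ be unit vectors on $k\le N$ qubits and let $0<\eta\le1/2$. There is an operator $U$ with*
$$\|U\|\le1,\qquad \langle\zeta|U|\zeta'\rangle\ge1-\eta,$$
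*and there is a single-copy adaptive Pauli procedure with complex output $T$ such that, on every state $\tau$,*
$$\mathbb E\,T=\operatorname{Tr}(U\tau),\qquad \mathbb E|T|^2\le(3/2)^k\exp\!\left(O\big(\sqrt N\ln^{3/2}(N/\eta)\big)\right).$$

The savings from large $C$ are unavailable to the target-independent schemes of [ADLY26]. Section 6 shows that such schemes need $\Omega((3/2)^N)$ copies even for $C=\infty$. We leave open whether Corollary 1 holds with target-dependent bases but no adaptivity within a copy.

## 2 Related work

**Fidelity estimation.** Importance sampling of Pauli observables was introduced in [FL11, dSLP11], and classical shadows in [HKP20]. The bound of [ADLY26] comes from a hypercontractive analysis of Pauli shadows. To our knowledge it is the best earlier bound for certifying all pure states with Pauli measurements, even with adaptivity and $C=\infty$. Their protocol is non-adaptive, is independent of the target, and handles every constant $C>1$. Ours has none of these three properties.

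**Certification of typical states.** Huang, Preskill and Soleimanifar [HPS24] certify almost all states by testing conditional states, and they analyze the test with multicommodity flows [Sin92]. Robust tests for almost all states appear in [CLSW26, CLS26]. Cao and Bai [CB26] determine how the cost depends on constant robustness for Haar-typical targets. That cost is polynomial in $N$.

**Certification of all states.** Gupta, He and O'Donnell [GHO25] certify every pure state with $O(N/\varepsilon)$ copies and $C=2N$, using adaptive measurements in *arbitrary* single-qubit bases. They also prove an exponential lower bound without adaptivity. By Theorem 2, the freedom to leave the Pauli bases is essential to their upper bound.

**Borrowed ideas.** From [GHO25] we take the telescoping of infidelity over successive measurements, and the idea of comparing two conditional states through a measurement that gives them equal outcome distributions. Our pair walk is a recursive flow argument in the spirit of [HPS24, Sin92]. Lemma 5 is a variant of the adaptive Chernoff bound [Hay09]. Flipping the sign between two nearly disjoint components, as in Theorem 2, is a standard source of instability in phase retrieval [GR17].

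## 3 Technical Overview

### 3.1 Warm Up with a Cat State

One example produces both terms of the trade-off.

*Proof of Theorem 2.* Let $|t\rangle$ and $|t^\perp\rangle$ have Bloch vectors $\pm(1,1,1)/\sqrt3$. Every Pauli eigenvector $x$ satisfies $|\langle x|t\rangle\langle x|t^\perp\rangle|=6^{-1/2}$. Put $\delta=\varepsilon/C\le1/2$ and
$$|\psi_\pm\rangle=\frac{|t\rangle^{\otimes N}\pm|t^\perp\rangle^{\otimes N}}{\sqrt2},\qquad \sigma_\pm=(1-\delta)|\psi_\pm\rangle\langle\psi_\pm|+\delta\,\frac Id .$$
With target $\psi_+$, the protocol must accept $\sigma_+$ and reject $\sigma_-$.

Condition on the coins and on the earlier copies. The next copy is then measured in an orthonormal basis of products of Pauli eigenvectors. The two outcome distributions satisfy
$$|p_+(z)-p_-(z)|\le2\cdot6^{-N/2},\qquad p_+(z)+p_-(z)\ge6^{-N/2}+\delta2^{-N}.$$
Hence
$$\sum_z\big(\sqrt{p_+}-\sqrt{p_-}\big)^2\le\sum_z\frac{(p_+-p_-)^2}{p_++p_-}\le\frac4{(3/2)^{N/2}+\delta(3/2)^N}=:\kappa .$$
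If $\kappa\ge1$, the theorem follows from $n\ge1$. Otherwise, by induction over the copies, the two transcripts have Bhattacharyya coefficient at least $(1-\kappa/2)^n$. Their squared total variation distance is therefore at most $n\kappa$. It must be at least $1/9$. ∎

### 3.2 Two Ways to Compare Conditional States

Certification reduces to checking relative phases. Two outcomes on a block of qubits leave the remaining qubits of the target in states $\zeta$ and $\zeta'$. To see the phase between these branches, we must remove the information that distinguishes $\zeta$ from $\zeta'$. We have two methods for doing this on $k$ qubits. Subexponential factors are ignored in this overview.

**Wait for an ambiguous outcome.** With suitable Pauli bases, the outcome distributions of $\zeta$ and $\zeta'$ overlap by at least $(2/3)^{k/2}$. Reweighting these rare outcomes multiplies the variance by $(3/2)^{k/2}$. It also amplifies errors in the lab state by the same factor, so it consumes robustness.

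**Transport one state to the other.** Theorem 3 gives an operator of norm at most one, so errors are not amplified. The variance is multiplied by $(3/2)^k$.

Using the first method on $k$ qubits and the second on the rest gives robustness $C=(3/2)^{k/2}$ at cost
$$(3/2)^{k/2}(3/2)^{N-k}=(3/2)^N/C.$$

To construct the transport operator, we find two *different* product POVMs that give $\zeta$ and $\zeta'$ nearly the same outcome distribution. They are built one qubit at a time by mixing Pauli measurements with estimators of rank-one operators $|e\rangle\langle f|$. By duality, the cost of the best mixture is controlled by a single-qubit inequality, Lemma 2.

## 4 Preliminaries

### 4.1 States and measurements

Let $P_1,P_2,P_3$ denote $X,Y,Z$, and let $|x_i\rangle$ be the eigenvector of $P_i$ with eigenvalue $x=\pm1$. A trace-one Hermitian $2\times2$ matrix $A=\frac12(I+\sum_ia_iP_i)$ has Bloch vector $a\in\mathbb R^3$. It is a state exactly when $|a|\le1$. We write $A(e)=\langle e|A|e\rangle$, use $\|\cdot\|$ for the operator norm of a matrix, and set $\xi=\frac12\ln\frac32$.

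Measuring $h$ qubits in uniformly random Pauli bases, with outcomes $s_1,\dots,s_h$, gives the snapshot $\hat S=\bigotimes_i(3|s_i\rangle\langle s_i|-I)$. Its mean is the measured state [HKP20], and $\|\hat S\|=2^h$.

For $M\succeq0$, splitting each eigenvector of $\sigma$ along $\psi$ and $\psi^\perp$ gives
$$\operatorname{Tr}(M\sigma)\le2\langle\psi|M|\psi\rangle+2\|M\|\,(1-F(\sigma)).\tag{1}$$

### 4.2 Two single-qubit inequalities

Both lemmas are proved in Section 7.

**Lemma 1.** *If $a,b\in\mathbb R$ satisfy $a^2+b^2\le2/3$, then for all $s\in[0,1]$,*
$$Z_s(a,b):=\tfrac12\sum_{x=\pm1}(1+xa)^s(1+xb)^{1-s}\ge\sqrt{2/3}.$$

**Lemma 2.** *Let $\alpha,\beta$ be positive definite qubit states, and let $A,B$ be Hermitian with trace one. For unit vectors $e$, define*
$$G_A(e)=\alpha(e)\exp\!\Big(\frac{A(e)}{\alpha(e)}-1\Big),\qquad G_B(e)=\beta(e)\exp\!\Big(\frac{B(e)}{\beta(e)}-1\Big).$$
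*Then either $\max G_A\cdot\max G_B\ge1$, or some axis $i$ satisfies $\sum_x\sqrt{G_A(x_i)G_B(x_i)}\ge\sqrt{2/3}$.*

## 5 The Certification Protocol

### 5.1 Transporting one state to another

**Lemma 3 (Rank-one estimator).** *For unit vectors $e,f\in\mathbb C^2$ there is a randomized Pauli measurement with complex output $\Omega$ such that, on every qubit state $\tau$,*
$$\mathbb E\,\Omega=\operatorname{Tr}(|e\rangle\langle f|\tau),\qquad \mathbb E|\Omega|^2\le\tfrac32(1+1/N).$$

*Proof.* Let $v_0=\langle f|e\rangle$ and $v_i=\langle f|P_i|e\rangle$, so that $|v_0|^2+|v|^2=2$. Fix $s\in\mathbb R^3$ with $|s|<1$. Measure $P_i$ with probability $\pi_i=(1-s_i^2)/(3-|s|^2)$, and on outcome $x$ output
$$\Omega=\tfrac12\big[v_0+s\cdot v+v_i(x-s_i)/\pi_i\big].$$
This is unbiased on every state. On the state with Bloch vector $s$, using $|s\cdot v|\le|s|$,
$$4\,\mathbb E|\Omega|^2=|v_0+s\cdot v|^2+(3-|s|^2)|v|^2\le6-(|v_0|-|s|)^2-|v_0|^2(1-|s|^2)\le6 .$$
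So the infimum of the second moment over unbiased procedures is at most $3/2$ at each interior state. This infimum is concave and nonnegative in the state, so the bound extends to pure states. The second moment is affine both in the state and under mixing of procedures. The minimax theorem now gives a single procedure that is within any prescribed slack of $3/2$ on all states. ∎

A *trial* is one of the following two objects.

- A *Pauli trial* consists of an axis $i$ and a distribution $\nu$ on outcomes $x=\pm1$. We set $e_x=f_x=|x_i\rangle$.
- A *filter trial* consists of two unit vectors $e_x,f_x$. It has a single outcome $x$, with $\nu(x)=1$.

Outcomes with $\nu(x)=0$ are omitted. Given positive definite states $\alpha,\beta$, put
$$r_x=\frac{\nu(x)}{\sqrt{\alpha(e_x)\beta(f_x)}}.$$
The *cost* of $x$ is $c_x=r_x$ in a Pauli trial and $c_x=\sqrt{3/2}\,r_x$ in a filter trial.

**Lemma 4 (Balanced mixture).** *For all positive definite qubit states $\alpha,\beta$, there is a finitely supported random trial such that, with $x\sim\nu$,*
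$$\mathbb E\,\frac{|e_x\rangle\langle e_x|}{\alpha(e_x)}=I,\qquad \mathbb E\,\frac{|f_x\rangle\langle f_x|}{\beta(f_x)}=I,\qquad \mathbb E\ln c_x\le\xi .$$

*Proof.* For Hermitian $A,B$ of trace one, consider
$$\mathcal L=\mathbb E\left[\ln c_x-\tfrac12\Big(\frac{A(e_x)}{\alpha(e_x)}-1\Big)-\tfrac12\Big(\frac{B(f_x)}{\beta(f_x)}-1\Big)\right].$$
For a Pauli trial, the minimum of $\mathcal L$ over $\nu$ is $-\ln\sum_x\sqrt{G_A(x_i)G_B(x_i)}$. The minimum over filter trials is $\xi-\frac12\ln(\max G_A\max G_B)$. By Lemma 2, for every $A,B$ some trial has $\mathcal L\le\xi$.

The three expectations in the statement range over a compact convex set in finite dimension, and finite mixtures attain all of its points. The function $\mathcal L$ is affine in these expectations and in $(A,B)$. By the minimax theorem, one mixture has $\mathcal L\le\xi$ for all $A,B$.

The traceless parts of $A$ and $B$ are unrestricted, so both matrix expectations must be multiples of $I$. Taking traces against $\alpha$ and $\beta$ shows that both equal $I$. Then $\mathcal L=\mathbb E\ln c_x$. ∎

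*Proof of Theorem 3.* Let $\mu=\eta/(4N)$ and $L=\ln(3/\mu)$. Obtain states $\omega,\omega'$ from $\zeta,\zeta'$ by replacing each qubit independently by $I/2$ with probability $\mu$.

**Two POVMs.** We build the POVMs one qubit at a time. Given the earlier labels, let $\alpha$ be the conditional state of the next qubit of $\omega$ under the first POVM. Let $\beta$ be that of $\omega'$ under the second. Both are at least $\mu I/2$.

Take the mixture from Lemma 4. A label consists of a trial, of probability $q$, and one of its outcomes $x$. Assign to this label the vectors
$$\sqrt{q\nu(x)/\alpha(e_x)}\;e_x\qquad\text{and}\qquad\sqrt{q\nu(x)/\beta(f_x)}\;f_x.$$
Each family resolves the identity, and each gives the label probability $q\nu(x)$.

For a full label sequence $y$, let $E_y$ and $F_y$ be the tensor products of these vectors. Then
$$\sum_y|E_y\rangle\langle E_y|=\sum_y|F_y\rangle\langle F_y|=I,\qquad \langle E_y|\omega|E_y\rangle=\langle F_y|\omega'|F_y\rangle=:\Pi(y).$$

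**Discarding expensive labels.** Let $c_1,\dots,c_k$ be the costs along $y$. Call $y$ *good* if
$$\sum_i\ln c_i\le k\xi+3\sqrt NL^{3/2}.$$
At each step, $\ln\nu(x)\le\ln c_x\le L$. If $L>N$, every $y$ is therefore good.

Otherwise let $\lambda=(NL)^{-1/2}\le1/L$. Under $\Pi$, the increment $\ln c_i$ has conditional mean at most $\xi$ and conditional second moment at most $L^2+2\le2L^2$. Since $e^t\le1+t+t^2$ for $t\le1$, we get $\mathbb E[c_i^\lambda\mid\text{past}]\le\exp(\lambda\xi+2\lambda^2L^2)$. Markov's inequality gives
$$\Pi(\text{not good})\le e^{2L-3L}\le\eta/2.$$

**The operator.** Define
$$U=\sum_{y\text{ good}}\theta_y|E_y\rangle\langle F_y|,$$
where the phase $\theta_y$ makes $\theta_y\langle\zeta|E_y\rangle\langle F_y|\zeta'\rangle$ nonnegative. Cauchy–Schwarz gives $\|U\|\le1$. The distributions $|\langle E_y|\zeta\rangle|^2$ and $|\langle F_y|\zeta'\rangle|^2$ are each within $k\mu$ of $\Pi$ in total variation. Hence
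$$\langle\zeta|U|\zeta'\rangle\ge\sum_{y\text{ good}}\min\big\{|\langle E_y|\zeta\rangle|^2,|\langle F_y|\zeta'\rangle|^2\big\}\ge1-\eta/2-2k\mu\ge1-\eta .$$

> **P0: Transport estimator**
>
> **Input.** One copy of $\tau$.
>
> **Measurement.** For each qubit in turn, sample a trial from the mixture determined by the earlier labels. For a Pauli trial, measure its axis and use the result as $x$. If that outcome was omitted, stop and output $0$. For a filter trial, run Lemma 3 and record its output $\Omega_i$.
>
> **Output.** $T=\mathbf 1[y\text{ good}]\;\theta_y\prod_ir_i\prod_{\text{filter steps }i}\Omega_i$.

The factor of $|E_y\rangle\langle F_y|$ on each qubit is $q\,r_x|e_x\rangle\langle f_x|$, so $\mathbb E\,T=\operatorname{Tr}(U\tau)$. By the definition of a good label,
$$|T|^2\le(3/2)^ke^{6\sqrt NL^{3/2}}\prod_{\text{filter steps }i}\tfrac23|\Omega_i|^2 .$$
Conditioning step by step, the last product has mean at most $(1+1/N)^N\le e$. ∎

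### 5.2 Reducing infidelity to pairs of outcomes

Divide the qubits into $m$ consecutive blocks, each of size at most $h=\lceil N/m\rceil$. Fix $0\le\ell\le m$, and let $N_\ell$ be the number of qubits in the first $\ell$ blocks. We choose $m$ and $\ell$ in Section 5.4.

Given two states of a block, their *greedy basis* is the following adaptive Pauli measurement. Let $a,b$ be the Bloch vectors of the next qubit in the two states, conditioned on the outcomes so far. Measure the first axis $i$ with $a_i^2+b_i^2\le2/3$. Such an axis exists because $|a|^2+|b|^2\le2$. The rule is symmetric in the two states. Every conditional single-qubit outcome probability is at least $(1-\sqrt{2/3})/2>1/11$.

**Lemma 5 (Overlap).** *On a block of $h'\le h$ qubits, the two outcome distributions $p,p'$ in the greedy basis satisfy*
$$\sum_x\min\{p(x),p'(x)\}\ge e^{-2\sqrt h}(2/3)^{h'/2}.$$

*Proof.* Let $\gamma=h^{-1/2}$ and $\Phi(P,P')=(P^{-\gamma}+P'^{-\gamma})^{-1/\gamma}\le\min\{P,P'\}$. Consider a node of the measurement tree that is reached with probabilities $P,P'$ and has conditional outcome probabilities $q_\pm,q'_\pm$. With $s=P^{-\gamma}/(P^{-\gamma}+P'^{-\gamma})$,
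$$\frac{\Phi(Pq_x,P'q'_x)}{\Phi(P,P')}=\big(sq_x^{-\gamma}+(1-s)q_x'^{-\gamma}\big)^{-1/\gamma}\ge e^{-\gamma}q_x^sq_x'^{\,1-s}.$$
The inequality is Hoeffding's lemma, using $\ln^2(q_x/q'_x)\le\ln^211<8$. By Lemma 1, the sum of $\Phi$ over a level of the tree is at least $e^{-\gamma}\sqrt{2/3}$ times the sum over the previous level. The value at the root is $2^{-\sqrt h}$. ∎

For an outcome string $z$ on some of the blocks, let $\psi_z=(\langle z|\otimes I)\psi$. Fix a unit lab vector $\phi$. When $\psi_z\ne0$, define
$$\psi^z=\frac{\psi_z}{\|\psi_z\|},\qquad \phi^z=\frac{\phi_z}{\|\psi_z\|},\qquad g(z)=\langle\psi^z|\phi^z\rangle .$$
Suppose the next block is measured in a basis for which every probability $p(x)=\|\psi_{zx}\|^2/\|\psi_z\|^2$ is positive. Then
$$g(z)=\sum_xp(x)\,g(zx).\tag{2}$$

The *reference process* measures $\psi$ block by block. After seeing $z$, it uses the greedy basis of two copies of the next-block marginal of $\psi^z$. By (2), $g$ is a martingale along this process. It starts at $\langle\psi|\phi\rangle$. Its final second moment is $1$, because every outcome has positive probability. Writing $V_j$ for the mean squared increment at block $j$, we obtain
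$$1-|\langle\psi|\phi\rangle|^2=\sum_{j=1}^mV_j.\tag{3}$$

We control the first $\ell$ terms with a random walk on pairs of strings.

> **P1: Pair walk**
>
> Start with $z=z'$ empty, and repeat for blocks $1,\dots,\ell$.
>
> **Basis.** Take the greedy basis of the next-block marginals of $\psi^z$ and $\psi^{z'}$. Let $p,p'$ be the outcome distributions, and let $\nu$ be the distribution proportional to $\min\{p,p'\}$.
>
> **Move.** Draw $x\sim\nu$ and $y\sim p$ independently. Replace $(z,z')$ by $(zx,z'x)$, $(zx,zy)$ or $(zy,zx)$, each with probability $1/3$.

Call the last two moves *splits*. Let $k$ be the block of the last split, with $k=1$ if there is none. Then $z$ and $z'$ agree outside block $k$. By induction, the pair is exchangeable, even when conditioned on the set of blocks at which splits occur.

**Lemma 6.** *The final pair satisfies $\sum_{j\le\ell}V_j\le9^\ell\,\mathbb E|g(z)-g(z')|^2$.*

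*Proof.* Let $\Delta_j=|g(z)-g(z')|^2$ after block $j$. Draw also $y'\sim p'$. By (2), $g(z)-g(z')$ is the mean of
$$[g(zy)-g(zx)]+[g(zx)-g(z'x)]+[g(z'x)-g(z'y')].$$
Apply Cauchy–Schwarz and average over the event that a split occurred before block $j$. Off this event, $\Delta_{j-1}=0$. By exchangeability, the first and third brackets contribute equally. Therefore
$$\mathbb E\Delta_{j-1}\le9\,\mathbb E[\Delta_j;\ \text{a split occurred before block }j].$$
With probability $3^{1-j}$ there is no earlier split. In that case $z=z'$ follows the reference process and $\nu=p$, so $\Delta_j$ has conditional mean $\frac23\cdot2V_j$. Adding the two contributions gives $9^j\,\mathbb E\Delta_j\ge9^{j-1}\mathbb E\Delta_{j-1}+V_j$. Now sum over $j$. ∎

### 5.3 Variance analysis

We next define procedures, called *probes*, that act on the lab state. A probe selects a block $k$ in advance and measures an initial sequence of blocks, with outcome $z$. It returns a weight $w$ and a string $\tilde z$ that agrees with $z$ outside block $k$. Let $u$ be this common part, and let $x,\tilde x$ be the two entries in block $k$.

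**Probe $j$, for $\ell<j\le m$.** Measure blocks $1,\dots,j$ in the bases of the reference process. Set $k=j$ and $w=1$. Draw $\tilde x$ independently from the target's conditional distribution on block $j$ given $u$.

**Probe $0$, used if $\ell\ge1$.** Choose the move types of P1 in advance, which determines $k$. At each block, measure in the basis prescribed by P1 and append the outcome $s$ to $z$.

- In the first two move types, $s$ plays the role of the sample from $\nu$. Multiply the weight, initially $1$, by $\nu(s)/p(s)$.
- In the third move type, $s$ plays the role of the sample from $p$, and the weight is unchanged.

The other sample, when it is needed to update $z'$, is drawn classically. At the end, let $\tilde x$ be the first computational basis string that maximizes $\|\psi_{\tilde z}\|$.

By Lemma 5 and these choices, every probe satisfies
$$0\le w\le K:=(3/2)^{N_\ell/2}e^{2\ell\sqrt h},\qquad \|\psi_{\tilde z}\|^2\ge11^{-h}\|\psi_u\|^2.\tag{4}$$

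Let $\mathbb Q$ be the law of a probe's transcript when every block outcome is drawn uniformly from the selected basis. Let $d_*$ be the dimension of the measured blocks. On input $\phi$, the transcript has law $d_*\|\phi_z\|^2\,\mathbb Q$. Define
$$\mathbb P=w\,d_*\|\psi_z\|^2\,\mathbb Q .$$
This is a probability law. For Probe $0$, it is the law of the pair walk.

In Probe $0$, the string $\tilde z$ depends only on $k$ and $u$. Exchangeability then gives $\mathbb E|g(z)-g(z')|^2\le4\,\mathbb E|g(z)-g(\tilde z)|^2$ under $\mathbb P$. In Probe $j>\ell$, the last expectation equals $2V_j$. Put $\lambda_0=4\cdot9^\ell$ and $\lambda_j=1$ for $j>\ell$. Equation (3) and Lemma 6 give
$$1-|\langle\psi|\phi\rangle|^2\le\sum_{\text{probes }j}\lambda_j\,\mathbb E_{\mathbb P_j}|g(z)-g(\tilde z)|^2.\tag{5}$$

For each transcript, apply Theorem 3 to $\zeta=\psi^z$ and $\zeta'=\psi^{\tilde z}$, obtaining $U$ and $T$. These vectors have at most $N-N_\ell$ qubits. So the second moment of $T$ is at most
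$$V:=(3/2)^{N-N_\ell}\exp\!\left(O\big(\sqrt N\ln^{3/2}(N/\eta)\big)\right).$$

**Lemma 7.** *For each probe $j$ there are operators $W_j,M_j\succeq0$, and an adaptive Pauli procedure on two copies with real outputs $Y_j,H_j$, such that the following hold for all $\sigma$.*

1. *$\mathbb EY_j=\operatorname{Tr}(W_j\sigma)$ and $\mathbb EH_j=\operatorname{Tr}(M_j\sigma)$.*
2. *$0\le H_j\le2K$ and $\langle\psi|M_j|\psi\rangle\le2$. Also $\mathbb EY_j^2\le2^{O(h)}VK\,\mathbb EH_j$.*
3. *$\langle\psi|W_j|\psi\rangle\le2\eta$. Also $\|W_0\|\le4\cdot22^hK$, and $\|W_j\|\le4$ for $j>\ell$.*
4. *$1-F(\sigma)\le\sum_j\lambda_j\,(2\,\mathbb EY_j+4\eta\,\mathbb EH_j)$.*

*Proof.* By linearity it suffices to consider $\sigma=|\phi\rangle\langle\phi|$. We drop the index $j$. Put
$$\mathcal E=\|\phi^z\|^2+\|\phi^{\tilde z}\|^2-2\operatorname{Re}\langle\phi^z|U|\phi^{\tilde z}\rangle\ \ge\ \|U^\dagger\phi^z-\phi^{\tilde z}\|^2,$$
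and define $W$ by $\langle\phi|W|\phi\rangle=\mathbb E_{\mathbb P}\mathcal E$. Let $t=\|\psi_z\|/\|\psi_{\tilde z}\|$, so that $t^2\le11^h$ by (4). Then
$$\mathbb E_{\mathbb P}\mathcal E=\mathbb E_{\mathbb Q}\Big[w\,d_*\big(\|\phi_z\|^2+t^2\|\phi_{\tilde z}\|^2-2t\operatorname{Re}\langle\phi_z|U|\phi_{\tilde z}\rangle\big)\Big].\tag{6}$$

**Part 1.** Run the probe on the first copy and record its weight $w_1$. The mean of $w_1$ is the first term of (6), which is $\mathbb E_{\mathbb P}\|\phi^z\|^2$.

Run the probe afresh on the second copy, but leave block $k$ unmeasured and draw its outcome uniformly from the selected basis. Let $D\le2^h$ be the dimension of block $k$. This transcript has law $(d_*/D)\|\phi_u\|^2\,\mathbb Q$, and the unmeasured qubits are left in the state $\phi_u/\|\phi_u\|$. Take a snapshot $\hat S$ of block $k$, and run P0 on the other unmeasured qubits. With $w,t,x,\tilde x$ taken from this second run, output
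$$Y=w_1+wD\Big(t^2\langle\tilde x|\hat S|\tilde x\rangle-2t\operatorname{Re}\big[\langle\tilde x|\hat S|x\rangle\,T\big]\Big),\qquad H=w_1+11^{-h}wt^2 .$$
Given the transcript, $\langle\tilde x|\hat S|x\rangle\,T$ is an unbiased estimator for the operator $|x\rangle\langle\tilde x|\otimes U$. So $\mathbb EY$ equals (6). Each summand of $H$ is nonnegative and depends on a single copy, so $\mathbb EH=\operatorname{Tr}(M\sigma)$ for some $M\succeq0$.

**Part 2.** The range of $H$ follows from (4). On input $\psi$ we have $\mathbb Ew_1=1$, and by (4),
$$11^{-h}\,\mathbb E[wt^2]=11^{-h}\,\mathbb E_{\mathbb Q}\Big[w\,\frac{d_*}D\,\|\psi_z\|^2\frac{\|\psi_u\|^2}{\|\psi_{\tilde z}\|^2}\Big]\le1 .$$
Finally, $|Y|\le w_1+wD^2t\,(t+2|T|)$. Square this, and use $w_1,w\le K$, $t^2\le11^h$ and $\mathbb E[\,|T|^2\mid\text{transcript}]\le V$.

**Part 3.** For $\phi=\psi$, Theorem 3 gives $\mathcal E\le2\eta$. In general, $\mathcal E\le2\|\phi^z\|^2+2\|\phi^{\tilde z}\|^2$. For $j>\ell$, both squared norms have $\mathbb P$-mean $1$. For Probe $0$, the first has mean $\mathbb Ew_1\le K$. The second has mean at most $\mathbb E[Dwt^2]\le22^hK$, because $\|\phi_{\tilde z}\|\le\|\phi_u\|$.

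**Part 4.** We have
$$g(z)-g(\tilde z)=\langle\psi^{\tilde z}\,|\,U^\dagger\phi^z-\phi^{\tilde z}\rangle+\langle\psi^z-U\psi^{\tilde z}\,|\,\phi^z\rangle$$
and $\|\psi^z-U\psi^{\tilde z}\|^2\le2\eta$. Hence $|g(z)-g(\tilde z)|^2\le2\mathcal E+4\eta\|\phi^z\|^2$. Substitute this into (5), and use $\mathbb E_{\mathbb P}\|\phi^z\|^2\le\mathbb EH$. ∎

### 5.4 Putting it all together

*Proof of Theorem 1.* Set $m=\min\{\lfloor C/160\rfloor,\lceil N^{1/5}\rceil\}$, so that $h=O(N/C+N^{4/5})$. Choose the largest $\ell\in\{1,\dots,m\}$ whose value of $K$ satisfies
$$640\cdot9^m\,22^h\,K\le C.\tag{7}$$
If there is none, take $\ell=0$. In that case $K=1$ and Probe $0$ is absent. Let $\Lambda=\sum_j\lambda_j\le5\cdot9^m$ and $\eta=\varepsilon/(320\Lambda)$. Then $\ln(N/\eta)=O(N^{1/5})$, and so $V=(3/2)^{N-N_\ell}2^{O(N^{4/5})}$.

> **P2: Certification with adaptive Pauli measurements**
>
> **Input.** A description of $\psi$, and copies of $\sigma$.
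>
> **Measurement.** For each probe $j$, run the procedure of Lemma 7 independently $n_0$ times. Let $\bar Y_j$ and $\bar H_j$ be the empirical means.
>
> **Decision.** Accept if and only if $\bar H_j\le10$ for every $j$ and $\sum_j\lambda_j\bar Y_j\le\varepsilon/4$.

Take $n_0=2^{O(h+m)}VK/\varepsilon^2$, with a sufficiently large constant. Lemma 7 gives $\operatorname{Var}H_j\le2K\,\mathbb EH_j$. By Chebyshev's inequality and a union bound, the following all hold with probability at least $2/3$.

- Every $j$ with $\mathbb EH_j\le8$ has $\bar H_j\le10$.
- Every $j$ with $\mathbb EH_j>20$ has $\bar H_j>10$.
- If $\mathbb EH_j\le20$ for all $j$, then $\sum_j\lambda_j\bar Y_j$ is within $\varepsilon/10$ of its mean.

**Completeness.** Suppose $1-F(\sigma)\le\varepsilon/C$. Since $K\le C$, inequality (1) gives $\mathbb EH_j\le4+4K\varepsilon/C\le8$. It also gives
$$\sum_j\lambda_j\,\mathbb EY_j\le4\Lambda\eta+\frac{2\varepsilon}C\sum_j\lambda_j\|W_j\|\le\frac\varepsilon{80}+\frac\varepsilon{20}+\frac\varepsilon{20}<\frac\varepsilon8 .$$
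Here we used $C\ge160m$ for the probes $j>\ell$, and (7) for Probe $0$. So P2 accepts.

**Soundness.** Suppose $1-F(\sigma)\ge\varepsilon$. If some $\mathbb EH_j>20$, then P2 rejects. Otherwise, Part 4 of Lemma 7 gives
$$\sum_j\lambda_j\,\mathbb EY_j\ge\varepsilon/2-40\Lambda\eta=3\varepsilon/8,$$
and again P2 rejects.

**Copy count.** We have $m\sqrt h=O(N^{3/5})$ and $\varepsilon\ge2^{-N^{1/5}}$. The total number of copies is therefore at most
$$2(m+1)n_0\le2^{O(h+N^{4/5})}(3/2)^{N-N_\ell/2}.$$
If $\ell=m$, the last factor is $(3/2)^{N/2}$. If $\ell<m$, then (7) fails for $\ell+1$, which gives $C\le2^{O(h+N^{4/5})}(3/2)^{N_\ell/2}$. In that case the count is at most $2^{O(h+N^{4/5})}(3/2)^N/C$. ∎

## 6 Target-Independent Measurements

**Proposition 1.** *Suppose the Pauli bases of all copies are drawn in advance, from a distribution that does not depend on the target. If the protocol $(\varepsilon,\infty)$-certifies every pure target for some $0<\varepsilon\le1$, then $n\ge\frac13(3/2)^N$.*

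*Proof.* Choose a uniformly random Pauli axis for each qubit, with eigenvectors $a_i,a_i^\perp$. Let $\psi_\pm=(\bigotimes_ia_i\pm\bigotimes_ia_i^\perp)/\sqrt2$. These states are orthogonal, so with target $\psi_+$ the protocol must distinguish them.

If a basis uses the chosen axis on even one qubit, the interference term vanishes and the two outcome distributions coincide. Each basis avoids all the chosen axes with probability $(2/3)^N$. The average distinguishing advantage is therefore at most $n(2/3)^N$, and it must be at least $1/3$. ∎

## 7 Proofs of the Single-Qubit Inequalities

### 7.1 Proof of Lemma 1

Take a minimizer $(a,b,s)$ on the compact domain. The minimum is below $1$, so $a\ne b$ and $0<s<1$. By symmetry, assume $a>b$. Let $\mu$ be the mean of the distribution on $x=\pm1$ proportional to $(1+xa)^s(1+xb)^{1-s}$. Then
$$\operatorname{artanh}\mu=s\operatorname{artanh}a+(1-s)\operatorname{artanh}b,\tag{8}$$
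so $b<\mu<a$. Moreover,
$$\partial_a\ln Z_s=s\,\frac{\mu-a}{1-a^2}<0,\qquad \partial_b\ln Z_s=(1-s)\,\frac{\mu-b}{1-b^2}>0 .$$
The minimizer therefore lies on the circle $a^2+b^2=2/3$, and the gradient there is a negative multiple of $(a,b)$. Thus $a>0$ and $c:=-b>0$, and
$$\frac{s(a-\mu)}{a(1-a^2)}=\frac{(1-s)(c+\mu)}{c(1-c^2)}.\tag{9}$$

Suppose $a\ne c$. By the symmetry $(a,c,s)\mapsto(c,a,1-s)$, we may assume $a>c$. Put $\Theta=\operatorname{artanh}a+\operatorname{artanh}c$. Stationarity in $s$ gives
$$\mu\Theta=\tfrac12\ln\frac{1-c^2}{1-a^2}=\int_{-\operatorname{artanh}c}^{\operatorname{artanh}a}\tanh t\,dt>0 .\tag{10}$$
For $\theta\ge0$ we have $\tanh(\theta+t)+\tanh(\theta-t)\le2\tanh\theta$. So $\mu$ is at most the value of $\tanh$ at the midpoint of the interval in (10). By (8), this means $s\le1/2$. Now (9) and (10) give
$$2\mu\Theta\ge\ln\frac{1+\mu/c}{1-\mu/a}=\int_0^\mu\Big(\frac1{c+t}+\frac1{a-t}\Big)dt\ge\frac{4\mu}{a+c}.$$
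Hence $(a+c)\Theta\ge2$. But $\operatorname{artanh}t<\frac32t$ for $0<t\le\sqrt{2/3}$, so $(a+c)\Theta<\frac32(a+c)^2\le2$. This is a contradiction.

Therefore $a=c=1/\sqrt3$. By convexity and symmetry in $s$, the minimum is at $s=1/2$, where it equals $\sqrt{2/3}$. ∎

### 7.2 Proof of Lemma 2

Suppose both alternatives fail. Let $a,b$ be the Bloch vectors of $A,B$. By symmetry, assume $r:=|a|\le R:=|b|$. Since $e^{t-1}\ge t$, we have $G_A(e)\ge A(e)$ and $G_B(e)\ge B(e)$ for all $e$.

Failure of the first alternative forces $r<1$, so $A$ is a positive definite state. If $R\le1$, some axis has $a_i^2+b_i^2\le2/3$, and Lemma 1 gives the second alternative. So $R>1$, and
$$\sum_x\sqrt{A(x_i)\,G_B(x_i)}<\sqrt{2/3}\qquad\text{for }i=1,2,3.\tag{11}$$

**Step 1: consequences of the first failure.** At the top eigenvector $f$ of $B$ we have $B(f)=(1+R)/2>1\ge\beta(f)$. The function $t\mapsto te^{B(f)/t-1}$ decreases on $(0,B(f)]$, so $G_B(f)\ge e^{(R-1)/2}$. Also $\max G_A\ge(1+r)/2$. Therefore
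$$R<1+2\ln\frac2{1+r}.\tag{12}$$

Let $c$ be the Bloch vector of $\beta$, and put $g_i=4G_B(+_i)G_B(-_i)$. Using $e^t\ge e^{1-R}(R+t)$ and $2b_ic_i\le Rc_i^2+b_i^2/R$,
$$g_i=(1-c_i^2)\exp\frac{2c_i^2-2b_ic_i}{1-c_i^2}\ge e^{1-R}\Big[R-2(R-1)c_i^2-\frac{b_i^2}R\Big].$$
Summing over $i$, and using $|c|\le1$ and (12), we get
$$\sum_ig_i\ge2e^{1-R}>\frac{(1+r)^2}2.\tag{13}$$

**Step 2: consequences of (11).** Write $p_i=1-a_i^2=\frac23+u_i$, so that $-\frac23<u_i\le\frac13$. Define
$$J(p,q)=\tfrac12\Big[1+\sqrt{pq}-\sqrt{(1-p)(1-q)}\Big],\qquad \Gamma(p)=\frac{8-7p+4\sqrt{2p(1-p)}}9 .$$
The function $J$ increases in $q$, and $\Gamma$ is concave. For $p\ge1/9$ we have $J(p,\Gamma(p))=2/3$, as one checks by writing $\sqrt p$ and $\sqrt q$ as cosines. For $p=\frac23+u$ we have $2p(1-p)=(\frac23-\frac u2)^2-\frac94u^2$. Concavity of the square root then gives
$$\Gamma\big(\tfrac23+u\big)\le\frac23-u-\frac{3u^2}{4-3u}.\tag{14}$$

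We derive three bounds for each axis.

**(a)** By AM–GM, the square of the sum in (11) is at least $\sqrt{p_ig_i}$. Hence
$$g_i<\frac4{9p_i}=\frac23-u_i+\frac{u_i^2}{p_i}.$$

**(b)** If $u_i\ge0$, then $g_i<\Gamma(p_i)\le\frac23-u_i-\frac34u_i^2$.

To see this, note that (a) gives $g_i<p_i$. Let $\Sigma=G_B(+_i)+G_B(-_i)\ge1$. Twice the square of the sum in (11) is at least
$$\Sigma-\sqrt{1-p_i}\,\sqrt{\Sigma^2-g_i}+\sqrt{p_ig_i}.$$
This is nondecreasing in $\Sigma\ge1$, because $p_i\Sigma^2\ge g_i$. So $J(p_i,g_i)<2/3$, and the claim follows from (14).

**(c)** We have $1-b_i^2\le\frac23-u_i-\kappa_iu_i^2$, where $\kappa_i=\frac34$ if $u_i\ge0$ and $\kappa_i=\frac12$ otherwise.

The right side is positive, and it exceeds $1$ when $p_i<1/9$. So we may assume $|b_i|\le1$ and $p_i\ge1/9$. Then $G_B\ge B$ and (11) give $J(p_i,1-b_i^2)<2/3$. Now apply (14).

**Step 3: the contradiction.** Put $S=\sum_iu_i=1-r^2>0$ and $v=\sum_{u_i<0}|u_i|$.

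*Case $v=0$.* Use (b), concavity of $\Gamma$, and $\sqrt{6-2r^2}\le3-r$ to get
$$\sum_ig_i<3\,\Gamma\Big(1-\frac{r^2}3\Big)=\frac{3+7r^2+4r\sqrt{6-2r^2}}9\le\frac{1+4r+r^2}3\le\frac{(1+r)^2}2 .$$
This contradicts (13).

In the remaining cases, at most two of the $u_i$ are positive, and they sum to $S+v$. So $S+v\le2/3$, and their squares sum to at least $(S+v)^2/2$.

*Case $0<v\le S/2$.* Here $v\le2/9$, so every $p_i\ge4/9$. By (a) and (b),
$$\sum_ig_i\le2-S-\tfrac38(S+v)^2+\tfrac94v^2\le2-S-\tfrac9{32}S^2 .$$
The second inequality holds by convexity in $v$, after checking $v=0$ and $v=S/2$. Some $a_i^2$ exceeds $1/3$, so $r>1/2$ and $S\ge\frac32(1-r)$. Thus $\frac9{32}S^2\ge\frac12(1-r)^2$, and
$$\sum_ig_i\le1+r^2-\frac{(1-r)^2}2=\frac{(1+r)^2}2 .$$
This again contradicts (13).

*Case $v>S/2$.* Here $S<4/9$. If exactly one $u_i$ is negative, then
$$\sum_i\kappa_iu_i^2\ge\tfrac38\big(\tfrac32S\big)^2+\tfrac12\big(\tfrac12S\big)^2=\tfrac{31}{32}S^2.$$
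If two are negative, the positive one alone contributes at least $\frac{27}{16}S^2$. Summing (c) therefore gives
$$R^2\ge1+S+\tfrac{31}{32}S^2 .\tag{15}$$
On the other hand, (12) says that
$$R<\varrho(S):=1+2\ln\frac2{1+\sqrt{1-S}}=1+\sum_{k\ge1}\binom{2k}k\frac{S^k}{k\,4^k}.$$
The series begins $1+S/2$ and has positive coefficients. So $(\varrho(S)^2-1-S)/S^2$ increases with $S$. Since $\varrho(4/9)<1.273$, this ratio is below $0.9$ for all $0<S\le4/9$. That contradicts (15). ∎

## References

[ADLY26] J. Acharya, A. Dharmavarapu, Y. Liu, N. Yu. Sublinear copies suffice for fidelity estimation with Pauli measurements. arXiv:2609.35547, 2026.

[CB26] Y. Cao, G. Bai. Sharp transitions of copy complexity in local certification of typical pure states. arXiv:2611.34742, 2026.

[CLS26] A. Coladangelo, J. Li, J. Slote. Robust quantum state certification and uncertainty principles for total influence. arXiv:2607.27184, 2026.

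[CLSW26] A. Coladangelo, J. Li, J. Slote, E. Wu. The power of two bases: robust and copy-optimal certification of nearly all quantum states with few-qubit measurements. arXiv:2602.11616, 2026.

[dSLP11] M. P. da Silva, O. Landon-Cardinal, D. Poulin. Practical characterization of quantum devices without tomography. *Phys. Rev. Lett.* 107, 210404, 2011.

[FL11] S. T. Flammia, Y.-K. Liu. Direct fidelity estimation from few Pauli measurements. *Phys. Rev. Lett.* 106, 230501, 2011.

[GHO25] M. Gupta, W. He, R. O'Donnell. Few single-qubit measurements suffice to certify any quantum state. arXiv:2506.11355, 2025.

[GR17] P. Grohs, M. Rathmair. Stable Gabor phase retrieval and spectral clustering. arXiv:1706.04374, 2017.

[Hay09] M. Hayashi. Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Trans. Inf. Theory* 55, 3807–3820, 2009.

[HKP20] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics* 16, 1050–1057, 2020.

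[HPS24] H.-Y. Huang, J. Preskill, M. Soleimanifar. Certifying almost all quantum states with few single-qubit measurements. arXiv:2404.07281, 2024.

[Sin92] A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combin. Probab. Comput.* 1, 351–370, 1992.
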